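\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Mh}{\hat M}
\newcommand{\Vh}{\hat V}

\title{Bounding H-step Lookahead with Shared Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many model-based reinforcement learning agents plan $H$ steps ahead in a learned model and score the last state with a learned value function. The main theorem of Sikchi, Zhou and Held bounds the loss of such an agent in terms of its model, value and planning errors. In this work, we give a short, self-contained proof of that theorem with the same constants. We evaluate plans under the pointwise minimum of the true and learned dynamics. Model error is then controlled by comparing two products factor by factor, and the theorem follows from one chain of five inequalities. The same chain gives a sharper bound, which we show is attained.
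\end{abstract}

\section{Introduction}

A longer planning horizon makes an agent depend less on its value function and more on its model. Sikchi, Zhou and Held~\cite[Theorem 1]{loop} quantified this tradeoff to motivate their algorithm LOOP, and later analyses of planning with learned values build on their bound~\cite{lin}.

Their proof introduces two finite-horizon MDPs and compares three policies: the planner's, the optimal one, and the one that is optimal for $H$-step lookahead in the true dynamics. It handles model error through an imported lemma on how the marginals of two Markov chains drift apart~\cite[Lemma B.2]{janner}.

We work instead with one auxiliary object, the part of the dynamics that the model and the environment share. \textbf{First}, we use it to prove the theorem from the definitions (Section~\ref{sec:main}). This is our main contribution, and it relies on nothing in the later sections. \textbf{Second}, we read a sharp bound off the same proof. \textbf{Third}, we show that the conventions under which the theorem is proved in~\cite{loop} are necessary, and give the bound for an agent that replans at every step.

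\section{Related Work}

\textbf{Lookahead policies} Singh and Yee~\cite{singh} bound the loss of a one-step greedy policy. Lowrey et al.~\cite{polo} treat $H$ steps with an exact model, and point out that stochastic dynamics call for feedback plans. Like~\cite{loop}, we take from these works the idea of bounding the loss by a discounted copy of itself. Bhardwaj et al.~\cite{bhardwaj} give a related bound with model error and different constants. With an exact model, the bound for replanning at every step is standard~\cite{bertsekas}. The advantage of periodic over stationary policies is studied by Scherrer and Lesner~\cite{scherrer}.

\medskip\noindent
\textbf{Simulation lemmas} Bounds on the effect of model error on a fixed policy go back to Kearns and Singh~\cite{kearns}. They are usually proved by a recursion on value differences or on state marginals~\cite{janner,efroni}. Closest to our argument is the sharp version of Lobel and Parr~\cite{lobel}, who credit Jiang et al.~\cite{jiang} with similar machinery. They show by induction that the two time-$t$ marginals overlap in mass at least $(1-\epsilon)^t$, and use nonnegativity of rewards to discard a term. We use nonnegativity in the same way, but take the minimum once, on the one-step dynamics. That minimum is itself classical, as the basis of maximal coupling~\cite{lindvall}. Our contribution is to run the lookahead argument inside it.

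\section{Preliminaries}

Consider an MDP with dynamics $M(s'|s,a)$, reward $r(s,a)$, discount $\gamma\in(0,1)$ and initial distribution $\rho_0$. We write sums throughout. On standard Borel spaces, with measurable data and policies, read sums as iterated integrals and take densities with respect to $M+\Mh$, where $\Mh$ is the learned model. Total variation is $D_{TV}(p,q)=\frac12\sum|p-q|=1-\sum\min(p,q)$.

\medskip\noindent
\textbf{Value functions:} A policy $\mu$ may be randomized and history dependent. Its expected discounted return in $M$ from $s$ is $V^\mu(s)$, and $J^\mu=\mathbb E_{s\sim\rho_0}V^\mu(s)$. The optimal values are $V^*=\sup_\mu V^\mu$ and $J^{\pi^*}=\sup_\mu J^\mu$.

\medskip\noindent
\textbf{H-step returns:} Fix $H\ge1$, a policy $\mu$ and a start state $s_0=s$. Let $N(s'|s,a)\ge0$ be a kernel whose rows sum to at most one. A path $\tau_t=(s_0,a_0,\dots,s_t,a_t)$ has weight
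\begin{equation}\label{eq:w}
w_N(\tau_t)=\prod_{i=0}^{t}\mu(a_i|s_0,a_0,\dots,s_i)\prod_{i=0}^{t-1}N(s_{i+1}|s_i,a_i).
\end{equation}
For a bounded function $f$ put
\[
L^\mu_N(f)=\sum_{t=0}^{H-1}\gamma^t\sum_{\tau_t}w_N(\tau_t)\,r(s_t,a_t)+\gamma^H\sum_{\tau_H}w_N(\tau_H)\,f(s_H).
\]
This is the expected $H$-step return from $s$ with terminal value $f$. Any mass missing from $N$ earns nothing.

\medskip\noindent
\textbf{The lookahead policy:} We use the definition under which the theorem is proved in~\cite[Appendix A.1]{loop}. At times $0,H,2H,\dots$, the policy $\pi=\pi_{H,\Vh}$ passes the current state to a planner and follows the returned plan for $H$ steps. The planner uses the model $\Mh$ and a terminal value $\Vh$. It has suboptimality $\epsilon_p$ if
\begin{equation}\label{eq:plan}
L^\mu_{\Mh}(\Vh)\le L^\pi_{\Mh}(\Vh)+\epsilon_p\qquad\text{for every start state and every policy }\mu.
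\end{equation}
Because $\pi$ starts afresh at time $H$,
\begin{equation}\label{eq:restart}
V^\pi(s)=L^\pi_M(V^\pi).
\end{equation}

\section{H-step Lookahead with Shared Dynamics}\label{sec:main}

Assume, as in~\cite{loop}, that for all $s$ and $a$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
D_{TV}\big(M(\cdot|s,a),\Mh(\cdot|s,a)\big)\le\epsilon_m,\qquad |V^*(s)-\Vh(s)|\le\epsilon_v,\\
0\le r(s,a)\le R_{\max},\qquad 0\le\Vh(s)\le V_{\max}.
\end{gathered}
\end{equation}
We may take $\epsilon_m\le1$. Define the \emph{shared dynamics} $K$ and the constant $C$ by
\[
K(s'|s,a)=\min\{M(s'|s,a),\Mh(s'|s,a)\},\qquad
C=R_{\max}\sum_{t=0}^{H-1}\gamma^t t\epsilon_m+\gamma^HH\epsilon_mV_{\max}.
\]

\begin{lemma}\label{lem}
Let $N$ be $M$ or $\Mh$. For every policy $\mu$, start state and bounded $f\ge0$,
\[
\textup{(a)}\quad L^\mu_K(f)\le L^\mu_N(f),\qquad\qquad
\textup{(b)}\quad L^\mu_N(\Vh)\le L^\mu_K(\Vh)+C.
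\]
\end{lemma}

\begin{proof}
Since $K\le N$, Eqn.~\eqref{eq:w} gives $w_K\le w_N$, which proves (a). The rows of $N$ sum to $1$ and those of $K$ to at least $1-\epsilon_m$. So the nonnegative weights $w_N(\tau_t)-w_K(\tau_t)$ sum to at most $1-(1-\epsilon_m)^t\le t\epsilon_m$. Bounding $r$ by $R_{\max}$ and $\Vh$ by $V_{\max}$ proves (b).
\end{proof}

\begin{theorem}[Sikchi, Zhou and Held~\cite{loop}]\label{thm}
Under~\eqref{eq:plan} and~\eqref{eq:hyp}, the lookahead policy satisfies
\[
J^{\pi^*}-J^{\pi}\le\frac{2}{1-\gamma^H}\Big[C+\frac{\epsilon_p}{2}+\gamma^H\epsilon_v\Big].
\]
\end{theorem}

\begin{proof}
Let $\Delta=\sup_s\,(V^*(s)-V^\pi(s))$, which is finite and nonnegative. Then $\Vh\le V^\pi+\Delta+\epsilon_v$. Fix a start state $s$ and a policy $\mu$. Given the past, the expected return of $\mu$ from time $H$ on is at most $V^*(s_H)\le\Vh(s_H)+\epsilon_v$. Hence
\begin{align*}
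V^\mu(s)-\gamma^H\epsilon_v
&\le L^\mu_M(\Vh)\\
&\le L^\mu_{\Mh}(\Vh)+C &&\text{by (b), then (a)}\\
&\le L^\pi_K(\Vh)+2C+\epsilon_p &&\text{by \eqref{eq:plan}, then (b)}\\
&\le L^\pi_K(V^\pi)+\gamma^H(\Delta+\epsilon_v)+2C+\epsilon_p &&\text{as }\textstyle\sum_{\tau_H} w_K(\tau_H)\le1\\
&\le V^\pi(s)+\gamma^H(\Delta+\epsilon_v)+2C+\epsilon_p &&\text{by (a), then \eqref{eq:restart}.}
\end{align*}
Subtract $V^\pi(s)$ and take the supremum over $\mu$ and $s$ to get $(1-\gamma^H)\Delta\le2C+\epsilon_p+2\gamma^H\epsilon_v$. Finally, $J^{\pi^*}-J^\pi\le\Delta$.
\end{proof}

\noindent
\textbf{Shared dynamics vs the original proof:} The third policy, the two finite-horizon MDPs and the imported Markov chain lemma are no longer needed. The proof also uses neither the Bellman optimality equation nor the existence of an optimal policy.

\medskip\noindent
\textbf{Shared dynamics vs a simulation lemma:} One could also shorten the original proof by joining the argument of~\cite{polo} to a finite-horizon simulation lemma, but that lemma then has to be proved. The value recursion needs a splitting of the error, centering and H\"older's inequality at each step. The overlap recursion needs an inequality between minima of successive marginals. A coupling needs a joint process with the correct marginals. Lemma~\ref{lem} replaces each of these by the facts that a product is monotone in its factors and that lower bounds on row sums multiply. There is also a structural difference. Our chain replaces $\Vh$ by $V^\pi$ while still inside $K$, so $\Delta$ is charged only on the shared paths. This gives the improved denominator below.

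\section{Additional Consequences of the Proof}

The proofs for this section are in Appendix~\ref{app}.

\subsection{A sharp bound}

Let $q_t=(1-\epsilon_m)^t$, and let $C^\sharp\le C$ be given by
\[
C^\sharp=R_{\max}\sum_{t=0}^{H-1}\gamma^t(1-q_t)+\gamma^H(1-q_H)V_{\max}.
\]

\begin{corollary}\label{cor:sharp}
Under~\eqref{eq:plan} and~\eqref{eq:hyp},
\[
J^{\pi^*}-J^\pi\le\frac{2C^\sharp+\epsilon_p+\gamma^H(1+q_H)\epsilon_v}{1-\gamma^Hq_H}.
\]
For every $H$, $\gamma$ and $R_{\max}>0$, and all sufficiently small $\epsilon_m,\epsilon_v,\epsilon_p$, equality holds in a finite MDP with $V_{\max}=R_{\max}/(1-\gamma)-\epsilon_v$.
\end{corollary}

The two bounds agree to first order in the errors, so none of the three coefficients in Theorem~\ref{thm} can be reduced.

\subsection{Replanning at every step}

Equation (3) of~\cite{loop} describes a controller that optimizes a fixed action sequence and executes only its first action. The proof there explicitly switches to executing whole plans, and measures $\epsilon_p$ against all policies. Appendix~\ref{app:conv} shows that the bound is false without either convention. For the policy $\pi_{\rm mpc}$ that calls the planner at every step and takes the plan's first action, the correct denominator is $1-\gamma$.

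\begin{corollary}\label{cor:mpc}
Under~\eqref{eq:plan} and~\eqref{eq:hyp}, $J^{\pi^*}-J^{\pi_{\rm mpc}}\le(2C+\epsilon_p+2\gamma^H\epsilon_v)/(1-\gamma)$.
\end{corollary}

\section{Conclusion}

The environment and the model both dominate their shared dynamics, and neither exceeds its lookahead return by more than $C$. This observation reduces the LOOP bound to five inequalities. Keeping track of the shared mass in the same inequalities gives a bound that is attained.

\begin{thebibliography}{99}\small
\bibitem{loop} H. Sikchi, W. Zhou and D. Held. Learning off-policy with online planning. CoRL, 2021. arXiv:2008.10066.
\bibitem{lin} H. Lin, P. Wang, J. Schneider and G. Shi. TD-M(PC)$^2$: Improving temporal difference MPC through policy constraint. arXiv:2502.03550, 2025.
\bibitem{janner} M. Janner, J. Fu, M. Zhang and S. Levine. When to trust your model: Model-based policy optimization. NeurIPS, 2019.
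\bibitem{singh} S. Singh and R. Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning} 16, 1994.
\bibitem{polo} K. Lowrey, A. Rajeswaran, S. Kakade, E. Todorov and I. Mordatch. Plan online, learn offline: Efficient learning and exploration via model-based control. ICLR, 2019. arXiv:1811.01848.
\bibitem{bhardwaj} M. Bhardwaj, S. Choudhury and B. Boots. Blending MPC \& value function approximation for efficient reinforcement learning. ICLR, 2021. arXiv:2012.05909.
\bibitem{bertsekas} D. Bertsekas. \emph{Reinforcement Learning and Optimal Control}. Athena Scientific, 2019.
\bibitem{scherrer} B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012. arXiv:1211.6898.
\bibitem{kearns} M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning} 49, 2002.
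\bibitem{efroni} Y. Efroni, M. Ghavamzadeh and S. Mannor. Online planning with lookahead policies. NeurIPS, 2020. arXiv:1909.04236.
\bibitem{lobel} S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. RLC, 2024. arXiv:2406.16249.
\bibitem{jiang} N. Jiang, S. Singh and A. Tewari. On structural properties of MDPs that bound loss due to shallow planning. IJCAI, 2016.
\bibitem{lindvall} T. Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.
\bibitem{exploit} L. M. Bhamidipaty, E. S. Whitammer, D. Abel, M. J. Kochenderfer and S. Ramamoorthy. Imperfect world models are exploitable. arXiv:2605.15960, 2026.
\end{thebibliography}

\appendix
\section{Theory}\label{app}

\subsection{H-step lookahead with sharp constants}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Scale each row of $K$ down so that it sums to exactly $1-\epsilon_m$. Then $\sum_{\tau_t}w_K(\tau_t)=q_t$, so Lemma~\ref{lem} holds with $C^\sharp$ in place of $C$. In the fourth line of the chain, $\gamma^H(\Delta+\epsilon_v)$ gains the factor $q_H$. Thus
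\[
\Delta\le\gamma^H\epsilon_v+\gamma^Hq_H(\Delta+\epsilon_v)+2C^\sharp+\epsilon_p,
\]
which gives the bound.

The example for equality combines the classical stay-or-leave example for greedy policies~\cite{bertsekas} with leaks to absorbing states, as in~\cite{lobel,exploit}. Put
\[
\lambda=\gamma^Hq_H,\quad S=\sum_{t=0}^{H-1}\gamma^tq_t,\quad r_1=\frac{R_{\max}}2,\quad r_2=r_1-\frac{C^\sharp+\epsilon_p+2\lambda\epsilon_v}{S}.
\]
The states are $\top,\bot,y,x_0,\dots,x_{H-1}$. In both dynamics, $\top$ and $\bot$ are absorbing, with rewards $R_{\max}$ and $0$. The agent starts at $x_0$, the only state with a choice of action.
\begin{itemize}
\item \emph{Leave} follows $x_0\to y\to y\to\cdots$ with reward $r_1$ per step. Each move is diverted with probability $\epsilon_m$, to $\top$ under $M$ and to $\bot$ under $\Mh$.
\item \emph{Loop} follows $x_0\to\cdots\to x_{H-1}\to x_0$ with reward $r_2$ per step. Each move is diverted with probability $\epsilon_m$, to $\bot$ under $M$ and to $\top$ under $\Mh$.
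\end{itemize}
Since $r_2\le r_1$, leaving is optimal, and $V^*(x_0)=V^*(y)=:v$. Let $\Vh=V^*$, except that
\[
\Vh(x_0)=v+\epsilon_v,\qquad \Vh(y)=v-\epsilon_v,\qquad \Vh(\top)=V^*(\top)-\epsilon_v=V_{\max}.
\]
As the errors tend to zero, $r_2$ tends to $R_{\max}/2$, and $\Vh$ tends to $R_{\max}/(2-2\gamma)$ at $y$ and at every $x_i$. So~\eqref{eq:hyp} holds for small errors.

In the model, leaving scores $r_1S+\lambda(v-\epsilon_v)$. Looping scores $r_2S+\lambda(v+\epsilon_v)+C^\sharp$, which is exactly $\epsilon_p$ less. A planner that always loops therefore satisfies~\eqref{eq:plan}. In the environment,
\[
v=r_1S+\lambda v+C^\sharp+(\gamma^H-\lambda)\epsilon_v,\qquad V^\pi(x_0)=r_2S+\lambda V^\pi(x_0).
\]
Subtracting gives $(1-\lambda)(v-V^\pi(x_0))=2C^\sharp+\epsilon_p+(\gamma^H+\lambda)\epsilon_v$, as claimed.
\end{proof}

\subsection{H-step lookahead with replanning}

\begin{proof}[Proof of Corollary~\ref{cor:mpc}]
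Let $\delta=2C+\epsilon_p+2\gamma^H\epsilon_v$ and $\Delta'=\sup_s(V^*(s)-V^{\pi_{\rm mpc}}(s))$. The first three lines of the chain, Lemma~\ref{lem}(a) and $\Vh\le V^*+\epsilon_v$ give $V^*(s)\le L^\pi_M(V^*)+\delta$. Apply the Bellman inequality $r(s,a)+\gamma\,\mathbb E_{s'\sim M(\cdot|s,a)}V^*(s')\le V^*(s)$ at times $H-1,\dots,1$. Since $\pi$ and $\pi_{\rm mpc}$ draw the same first action,
\[
L^\pi_M(V^*)\le\mathbb E\big[r(s,a_0)+\gamma V^*(s_1)\big]\le V^{\pi_{\rm mpc}}(s)+\gamma\Delta'.
\]
Hence $\Delta'\le\delta+\gamma\Delta'$.
\end{proof}

\subsection{Both conventions are necessary}\label{app:conv}

In both examples $H\ge2$ and $\Mh=M$.

\medskip\noindent
\textbf{Executing the whole plan:} Let $0<\epsilon_v\le\frac12$. At the start state $x$, the agent can wait in place or go along a deterministic path $x\to y_1\to\cdots\to y_H$, where $y_H$ is absorbing. Waiting pays $1-2\gamma^H\epsilon_v$ and every other move pays $1$, so $V^*\equiv v=1/(1-\gamma)$. Let $\Vh$ be $v-\epsilon_v$ at $y_H$ and $v+\epsilon_v$ elsewhere. Going at once and going after one wait both score $v-\gamma^H\epsilon_v$, and longer waits score less. An exact planner may therefore wait first, and must do so if the waiting reward is raised slightly. Then $\pi_{\rm mpc}$ waits forever. With the stated rewards it loses $2\gamma^H\epsilon_v/(1-\gamma)$, which matches Corollary~\ref{cor:mpc} and exceeds the bound in Theorem~\ref{thm}.

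\medskip\noindent
\textbf{Competing with feedback plans:} Let states and actions be bits, let each next state be uniformly random, and pay $1$ if $a=s$ and $0$ otherwise. Take $\Vh=V^*$. Every fixed action sequence earns $\frac12$ in expectation at time $1$, so executing it loses at least $\gamma/2$. If $\epsilon_p$ were measured only against fixed sequences, the bound for the best sequence would be $0$. Theorem~\ref{thm} does cover planners that return fixed sequences, with $\epsilon_p$ as defined in~\eqref{eq:plan}.

\end{document}
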